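# How Many Arms Must the NTK Norm See? Lower and Upper Bounds for Contextual Bandits with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for neural contextual bandits depend on the norm needed to interpolate the rewards with the neural tangent kernel (NTK). Qi, Ban, Banerjee and He reduced the set of arms that must be interpolated together from all $TK$ candidates to at most $3T$. We study how far this reduction can go, by assuming only that every $k$ arms can be interpolated with bounded norm.

For any fixed feature map and a known corruption budget $C$, weighted UCB keeps its usual regret bound once $k$ exceeds the effective dimension by two. In feature dimension $p$, taking $k=p+1$ suffices. One arm fewer does not: for $k=p\ge2$, on a suitable set of $O(T)$ arms, every learner has regret $\Omega_p(T^{p/(2p-1)}+C^{1-1/p}T^{1/p})$. For $2\le k\le p/2$, fixed $K$ and no corruption, the optimal regret exponent is $1-\Theta(k/p)$.

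For the ReLU NTK of fixed depth, we determine the uncorrupted minimax regret up to logarithmic factors for all $k,K\ge2$. This holds on every set of normalized contexts, in any input dimension, provided the resulting complexity measure is at least a constant.

## 1 Introduction

Analyses of neural contextual bandits allow an arbitrary reward function $h$. They pay for this through the NTK norm $\sqrt{\boldsymbol h^\top\mathbf H^{-1}\boldsymbol h}$, where $\boldsymbol h$ lists the expected rewards of a set of arms and $\mathbf H$ is their kernel matrix. The larger the set, the stronger the assumption that this norm is small. Zhou et al. [2] use all $TK$ arms offered in $T$ rounds with $K$ candidates each. In their study of reward corruptions, Qi et al. [1, Remark 5.8] use at most $3T$: the chosen arms, the optimal arms, and the arms an uncorrupted model would choose.

Both hypotheses require one function to fit a whole trajectory. We ask whether it is enough to fit $k$ arms at a time, with a different interpolant for each set of $k$ arms. For $k=2$ this resembles a Lipschitz condition, and for large $k$ it is the usual norm bound. Our contributions are as follows.

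- **A sufficient number of arms.** With known $C$, the bound $\widetilde O(\widetilde d\sqrt T+C\widetilde d)$ holds as soon as every $\widetilde O(\widetilde d)$ of the chosen and optimal arms can be interpolated with bounded norm. Here $\widetilde d$ is the effective dimension used in [1] (Theorem 5.2).
- **A lower bound at the threshold.** For worst-case arms in $\mathbb R^p$, the threshold is exactly $p+1$. Below it, both the noise term and the corruption term worsen polynomially in $T$. For $k\le p/2$ we bound the exponents from both sides (Theorem 5.4).
- **The minimax regret for the ReLU NTK.** Without corruption it is $\widetilde\Theta(\sqrt{T\mathcal E_k})$, where $\mathcal E_k$ is an explicit function of $k$, $K$ and the effective dimension, provided $k\ge2$ and $\mathcal E_k\ge8$ (Theorem 5.7).

Our algorithms use the kernel directly and are given $C$. We do not analyze gradient descent on a finite network, or the unknown-budget setting also treated in [1].

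## 2 Related Works

**Corrupted and Kernel Bandits.** He et al. [3] obtained $\widetilde O(p\sqrt T+Cp)$ for linear rewards by uncertainty weighting, and Ye et al. [4] extended the method to nonlinear classes. Our corruption lower bound uses the attack of Bogunovic et al. [5], which hides one good arm. Ma and Scarlett [6] recently proved a lower bound in terms of the effective dimension for general kernels. They also show that discretization is optimal for several rough kernels. All these works assume that a single function in the class generates the rewards.

**Misspecified Bandits.** For features of norm at most one, $k$-wise interpolation with norm $S$ gives one function with uniform error $S/\sqrt k$. This follows from a perceptron argument and is a form of the dimension-free Helly theorem [7]. General misspecification bounds [8, 9] then add $TS\sqrt{\widetilde d/k}$ to the regret, so this route needs $k\gtrsim TS^2/\widetilde d$. Our finite-dimensional hard instances adapt the nearly orthogonal constructions of [8, 10].

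**Finiteness Principles and Volume Sampling.** Deducing global interpolation from interpolation on small subsets is the theme of Helly's theorem and of Fefferman's finiteness principle [11]. Mutný et al. [12] and Schreurs et al. [13] showed that determinantal averages of interpolants are regularized. Lemma 5.1 combines the identity in [13] with Darroch's rule for the mode of a sum of Bernoulli variables [14]. We know of no earlier regret bounds under $k$-wise interpolation.

## 3 Problem Definition

Let $T,K\ge2$. The learner knows an arm space $\mathcal X$ and a feature map $\phi$ into a separable Hilbert space $\mathcal H$. An instance has a pool $\mathcal Z\subseteq\mathcal X$ and a reward function $h:\mathcal Z\to[0,1]$, both unknown.

In round $t$, an adaptive adversary offers a menu $\mathcal X_t=(x_{1,t},\dots,x_{K,t})$ from $\mathcal Z$, with duplicates allowed. The learner chooses $x_t=x_{i_t,t}$. A clean reward $\widetilde r_t\in[-1,1]$ is drawn with conditional mean $h(x_t)$. The adversary sees it and reveals $r_t=\widetilde r_t+c_t\in[-1,1]$.

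**Learning Objective and Corruption Level.** With $x_t^*$ the best arm in $\mathcal X_t$, the regret is
$$R(T)=\sum_{t=1}^T\big(h(x_t^*)-h(x_t)\big).$$
The corruptions satisfy $\sum_t|c_t|\le C$ for a known $C\in[0,T]$.

**The $k$-wise Norm.** For a finite set $A\subseteq\mathcal Z$, define
$$\|h\|_A=\min\{\|\theta\|:\langle\theta,\phi(x)\rangle=h(x)\text{ for all }x\in A\},$$
with value $\infty$ if there is no solution. If the Gram matrix $\mathbf H_A$ is invertible, this equals $\sqrt{\boldsymbol h_A^\top\mathbf H_A^{-1}\boldsymbol h_A}$. Put
$$S_k(\mathcal Z)=\sup_{A\subseteq\mathcal Z,\ |A|\le k}\|h\|_A .$$
Given $S>0$, let $R_k^*$ be the minimax expected regret over instances with $S_k(\mathcal Z)\le S$. Nothing is assumed about arms outside the pool.

**Effective Dimension.** For a Gram matrix $\mathbf H$, let
$$d_\lambda(\mathbf H)=\operatorname{tr}\mathbf H(\mathbf H+\lambda\mathbf I)^{-1}\le\log\det(\mathbf I+\mathbf H/\lambda).$$
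The quantity $\widetilde d$ of [1] is this log-determinant for their $3T$ arms, divided by $\log(1+TK/\lambda)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

## 4 Proposed Algorithms

Table 1 compares the results. Its $\widetilde d$ bounds take $\lambda=S^{-2}$.

*Table 1: Regret by the number of arms interpolated together.*

| Result | Arms | Features | Regret |
|---|---|---|---|
| [2], $C=0$ | $TK$ | NTK | $\widetilde O(\widetilde d\sqrt T)$ |
| [1], known $C$ | $3T$ | NTK | $\widetilde O(\widetilde d\sqrt T+C\widetilde d^{3/2})$ |
| Theorem 5.2 | $\lceil d_\lambda\rceil+2$, or $p+1$ | any | $\widetilde O(\widetilde d\sqrt T+C\widetilde d)$ |
| Theorem 5.4 | $p$ | $\mathbb R^p$ | $\Omega_p(T^{p/(2p-1)}+C^{1-1/p}T^{1/p})$ |
| Theorem 5.7, $C=0$ | any $k\ge2$ | NTK | $\widetilde\Theta(\sqrt{T\mathcal E_k})$ if $\mathcal E_k\ge8$ |

### 4.1 Above the Threshold: Weighted UCB

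The first algorithm is that of He et al. [3], with a weight cutoff that grows over time. Only the hypothesis under which we analyze it is new.

**Algorithm 1** (inputs $\lambda,S,C,\delta$). Write $\phi_\tau=\phi(x_\tau)$. In round $t$:

1. Set $\Sigma_t=\lambda I+\sum_{\tau<t}w_\tau\phi_\tau\otimes\phi_\tau$ and $\widehat\theta_t=\Sigma_t^{-1}\sum_{\tau<t}w_\tau r_\tau\phi_\tau$.
2. Set $u_t(x)=\|\phi(x)\|_{\Sigma_t^{-1}}$ and $\gamma_t=1+\sqrt\lambda S+\sqrt{\log\det(\Sigma_t/\lambda)+2\log(1/\delta)}$.
3. Choose $x_t\in\mathcal X_t$ maximizing $\langle\widehat\theta_t,\phi(x)\rangle+2\gamma_tu_t(x)$.
4. Set $w_t=\min\{1,\gamma_t/(Cu_t(x_t))\}$, with $w_t=1$ if the denominator vanishes.

### 4.2 Below the Threshold: Anchors and Experts

Below the threshold there may be no single good parameter vector. We instead relate each arm to a few reference arms, called anchors, and aggregate a finite set of predictors.

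**Aggregation.** We use EXP4 with implicit exploration [15, 16]. Let $\Xi$ be a finite set of experts. Expert $\xi$ recommends an index $\xi_t\in[K]$. Bonuses $b_t(x)\in[0,1]$ are fixed before the choice in round $t$.

Put $\eta=\sqrt{(\log|\Xi|+C)/(KT)}$. Follow expert $\xi$ with probability proportional to $\exp(-\eta\sum_{\tau<t}\widehat\ell_\tau(\xi_\tau))$, where
$$\ell_t=\frac{3-r_t-2b_t(x_t)}4,\qquad \widehat\ell_t(i)=\frac{\ell_t\mathbf 1\{i=i_t\}}{\pi_t(i)+\eta},$$
and $\pi_t(i)$ is the probability of playing index $i$.

**Algorithm 2** (inputs $S,C$, a scale $\epsilon$, and an integer $j\ge1$). Put $\Delta=S\epsilon/\sqrt j$.

1. When an arm $x$ first appears, assign it an existing anchor $z(x)$ within feature distance $\epsilon$. If there is none, make $x$ an anchor and set $z(x)=x$. Let $\psi(x)=\phi(x)-\phi(z(x))$.
2. An expert is a list of at most $j-1$ triples $(\tau,i,\sigma)\in[T]\times[K]\times\{\pm1\}$. Its vector in round $t$ is $v_t=(\Delta/\epsilon^2)\sum\sigma\psi(x_{i,\tau})$, summed over its triples with $\tau\le t$.
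3. For $x\in\mathcal X_t$, let $I=\{\tau<t:z(x_\tau)=z(x)\}$ and $n=|I|$. Define
$$\widehat h_t(x)=\operatorname{clip}_{[0,1]}\Big(\langle v_t,\psi(x)\rangle+\frac1n\sum_{\tau\in I}\big(r_\tau-\langle v_\tau,\psi(x_\tau)\rangle\big)\Big),$$
$$b_t(x)=\min\Big\{1,\ 2\Delta+\sqrt{2\log(2T^3)/n}+C/n\Big\}.$$
If $n=0$, use $\widehat h_t(x)=0$ and $b_t(x)=1$.
4. Each expert recommends a maximizer of its own $\widehat h_t+b_t$. Aggregate as above.

The lists encode possible perceptron updates. Building experts from mistake sequences is an idea of Ben-David, Pál and Shalev-Shwartz [17]. The running time is exponential in $j$.

## 5 Theoretical Analysis

### 5.1 The Effective Dimension Suffices

**Lemma 5.1.** *Let $v_1,\dots,v_n\in\mathcal H$ have Gram matrix $\mathbf H$. Let $y\in\mathbb R^n$ and $\lambda>0$, and let $k\ge d_\lambda(\mathbf H)+1$ be an integer. Suppose every set of at most $k$ equations $\langle\theta,v_i\rangle=y_i$ has a solution of norm at most $S$. Then*
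$$\min_\theta\Big\{\|\theta\|^2+\frac1\lambda\sum_i(\langle\theta,v_i\rangle-y_i)^2\Big\}=y^\top(\mathbf H+\lambda\mathbf I)^{-1}y\le S^2 .$$

**Theorem 5.2.** *Run Algorithm 1, and let $\mathbf H_T$ be the Gram matrix of the chosen arms. Put*
$$\Gamma=\log\det(\mathbf I+\mathbf H_T/\lambda),\qquad k=\min\{\lceil d_\lambda(\mathbf H_T)\rceil+2,\ \dim\mathcal H+1\}.$$
*With probability at least $1-\delta$, the following holds. If $S_k(\{x_t,x_t^*:t\le T\})\le S$, then*
$$R(T)\le4\Big(1+\sqrt\lambda S+\sqrt{\Gamma+2\log(1/\delta)}\Big)\sqrt{2T\Gamma}+(2+8C)\Gamma .$$

Both proofs are in Appendix A.

**Remark 5.3** (Comparison with the $3T$-arm norm). On any given trajectory, the norm hypothesis of [1] implies ours. The converse fails. Take $T$ orthogonal features of length $T^{-1/2}$, each with reward $T^{-1/2}$. Then $d_1\le1$ and $S_3=\sqrt3$, while the full norm is $\sqrt T$.

### 5.2 Fewer Arms Do Not Suffice

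For $s>0$, define
$$\Phi_s=T\min\Big\{1,\ \max\big\{(k/T)^{1/(s+2)},\,(kC/T)^{1/(s+1)}\big\}\Big\}.$$

**Theorem 5.4.** *Let $\mathcal X$ be the unit ball of $\mathbb R^p$, with $\phi(x)=x$ and $S=1$. Let $2\le k\le\min\{p,T\}$, and put*
$$s=\frac{p-k+1}{k-1},\qquad \bar s=\frac p{\lfloor k/2\rfloor},\qquad c_0=\frac12\sqrt{\frac{p-k+1}{ep}}\,(20e)^{-1/s}.$$

*(a) There is a fixed menu of at most $5T$ arms on which every learner has expected regret at least $c_0\Phi_s/8$, for some instance with $S_k\le1$.*

*(b) On every fixed menu, some learner has expected regret $O(k\Phi_{\bar s}\log^2T)$ whenever $S_k\le1$.*

*(c) For adaptive menus of any size $K\ge2$,*
$$\frac{c_0}{8k}\,T\Big(\frac kT\Big)^{\frac1{s+2}}\le R_k^*\le O\Big(\big(k+\sqrt{K\log T}\big)\,T\Big(\frac kT\Big)^{\frac1{\bar s+2}}+\sqrt{KTC}\Big).$$

The proof is in Appendix C. If $k\le p/2$, then $c_0\ge1/300$, $s\ge p/(2k)$ and $\bar s+2\le4p/k$. Substitution gives the following.

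**Corollary 5.5.** *In the setting of Theorem 5.4:*

1. *For $k=p$, the lower bound in (a) is $\Omega_p(T^{p/(2p-1)}+C^{1-1/p}T^{1/p})$. Under $S_{p+1}\le1$, Theorem 5.2 instead gives $\widetilde O(p\sqrt T+Cp)$.*
2. *For $k\le p/\max\{2,\log T\}$, the lower bound in (a) is $\Omega(T)$ with an absolute constant, even when $C=0$.*
3. *For fixed $p$ and $K$, with $k\le p/2$ and $C=0$, the value $R_k^*$ lies between $\Omega(T^{1-2k/p})$ and $\widetilde O(T^{1-k/(4p)})$.*

Since $d_\lambda\le p$, no theorem valid for all feature maps can replace $\lceil d_\lambda\rceil+2$ by $\lceil d_\lambda\rceil$ in Theorem 5.2.

### 5.3 The Minimax Regret for the ReLU NTK

**Definition 5.6** (ReLU NTK). Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$. Starting from $\Theta_0(u)=\Psi_0(u)=u$, put
$$\Psi_l=\kappa_1(\Psi_{l-1}),\qquad \Theta_l=\Theta_{l-1}\,\kappa_0(\Psi_{l-1})+\Psi_l .$$
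The kernel is $\kappa(\langle x,x'\rangle)$, where $\kappa=(\Theta_L+\Psi_L)/2$ and $L\ge1$. By the arc-cosine formulas [18], this is the kernel of [1, Definition 5.1] on unit vectors.

Let $\mathcal X$ be any set of unit vectors with pairwise nonnegative inner products. The context normalization in [1] guarantees this property. For integers $q\ge1$, define
$$D_q=\sup_{x_1,\dots,x_T\in\mathcal X}d_{q/S^2}(\mathbf H),\qquad \mathcal E_k=\min_{1\le q\le k}\{D_q+K(q-1)\},$$
where $\mathbf H$ is the NTK matrix of $x_1,\dots,x_T$. Put $\Lambda=5000L^4\sqrt{\log(2T)}$.

**Theorem 5.7.** *Let $k\ge2$.*

*(a) If $\mathcal E_k\ge8$, then $R_k^*\ge\frac1{16}\sqrt{T\mathcal E_k/\Lambda}$, even when $C=0$.*

*(b) For every integer $1\le q\le k$,*
$$R_k^*\le\widetilde O\Big(L^2\sqrt{T(D_q+1)}+\sqrt{KT(q-1)}+C(D_q+1)+\mathbf 1\{q>1\}\sqrt{KTC}\Big).$$

*Hence, for fixed $L$, $C=0$ and $\mathcal E_k\ge8$, we have $R_k^*=\widetilde\Theta(\sqrt{T\mathcal E_k})$. The hidden factors do not depend on $\mathcal X$ or on the input dimension.*

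**Corollary 5.8.** *Let $\mathcal X=\{(u,1,u,1)/2:u\in\mathbb S^n\}$, the set of all normalized contexts from $\mathbb R^{n+1}$. Fix $n\ge1$, $L$, $S$ and $K$, and let $C=0$. As $T\to\infty$, uniformly in $k\ge2$,*
$$R_k^*=\widetilde\Theta\Big(\sqrt T\,(T/k)^{\frac n{2n+2}}+T^{\frac{3n+1}{4n+2}}\Big).$$

The proofs are in Appendix D.

**Remark 5.9** (Few candidates and many candidates). A $k$-wise norm bound acts as a cap $\lambda\le k/S^2$ on the useful regularization. For fixed $K$, Corollary 5.8 shows that $k\approx T^{n/(2n+1)}$ is necessary and sufficient for the best rate, up to logarithms. This is the effective dimension at the best regularization. If instead $K\ge D_1$, then $\mathcal E_k=D_1$ for every $k$, and pairs are as useful as the full norm. For every $K$, pairs already give regret $\widetilde O(L^2\sqrt{T(D_1+1)}+C(D_1+1))$.

## 6 Conclusion and Future Direction

The $3T$ arms in the NTK norm of [1] can be reduced to the effective dimension plus two. For general feature maps this is optimal to within one arm. For the ReLU NTK, Theorem 5.7 gives the uncorrupted cost of every smaller choice $k\ge2$, up to logarithms.

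Three questions remain open. The exponents $s$ and $\bar s$ in Theorem 5.4 do not coincide. We have not shown that the corruption terms in Theorem 5.7(b) are optimal. We also do not know an efficient replacement for Algorithm 2 when $j$ is large.

## A Regret Analysis above the Threshold

### A.1 Proof of Lemma 5.1

The equality is the standard ridge formula. The inequality is immediate if $n\le k$ or $\mathbf H=0$, so assume $n>k\ge2$.

**Positive definite case.** Let $\mu$ be the eigenvalues of $\mathbf H$, and let $z$ be the coordinates of $y$ in an eigenbasis. Write $e_k$ for the elementary symmetric polynomial and $\mu_{-i}$ for $\mu$ with entry $i$ removed.

The sum of the principal $k\times k$ minors of $\mathbf H+tyy^\top$ is invariant under orthogonal changes of basis. Comparing coefficients of $t$ in the two bases gives
$$\sum_{|A|=k}\det(\mathbf H_A)\,y_A^\top\mathbf H_A^{-1}y_A=\sum_iz_i^2e_{k-1}(\mu_{-i}).$$
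The left side is at most $S^2e_k(\mu)$. Since $e_k(\mu)=\mu_ie_{k-1}(\mu_{-i})+e_k(\mu_{-i})$, we obtain
$$\sum_i\frac{z_i^2}{\mu_i+\rho_i}\le S^2,\qquad \rho_i=\frac{e_k(\mu_{-i})}{e_{k-1}(\mu_{-i})}.$$

It remains to show $\rho_i\le\lambda$. Put $\nu=\mu_{-i}$. For an index $j$, abbreviate $e'_l=e_l(\nu_{-j})$. Newton's inequality $e'_ke'_{k-2}\le(e'_{k-1})^2$ gives
$$\rho_i=\frac{e'_k+\nu_je'_{k-1}}{e'_{k-1}+\nu_je'_{k-2}}\le\frac{e'_{k-1}}{e'_{k-2}}.$$
Each monomial of $e_{k-1}(\nu)$ contains $k-1$ variables, so
$$k-1=\sum_j\frac{\nu_je_{k-2}(\nu_{-j})}{e_{k-1}(\nu)}\le\sum_j\frac{\nu_j}{\nu_j+\rho_i}.$$
On the other hand, $\sum_j\nu_j/(\nu_j+\lambda)\le d_\lambda(\mathbf H)\le k-1$. Hence $\rho_i\le\lambda$.

**Singular case.** Fix $\lambda'>\lambda$. For all small $\eta>0$ we have $d_{\lambda'}(\mathbf H+\eta\mathbf I)\le k-1$. The ridge formula gives $y_A^\top(\mathbf H_A+\eta\mathbf I)^{-1}y_A\le S^2$ for $|A|\le k$. Apply the first case to $\mathbf H+\eta\mathbf I$ and $\lambda'$. Then let $\eta\to0$ and $\lambda'\to\lambda$. ∎

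### A.2 Proof of Theorem 5.2

Fix $t$ and $x\in\{x_t,x_t^*\}$. We split the prediction error into bias, noise and corruption.

**Bias.** Let $\bar\theta$ minimize
$$F(\theta)=\lambda\|\theta\|^2+\sum_{\tau<t}w_\tau(\langle\theta,\phi_\tau\rangle-h(x_\tau))^2 .$$
Then $F(\theta)\ge\|\theta-\bar\theta\|_{\Sigma_t}^2$.

For $W>0$, consider the vectors $\sqrt{w_\tau}\phi_\tau$ for $\tau<t$, together with $\sqrt W\phi(x)$. Scale their expected rewards in the same way. Since $w_\tau\le1$, eigenvalue monotonicity and rank-one interlacing bound their effective dimension by $d_\lambda(\mathbf H_T)+1$. It is also at most $\dim\mathcal H$.

Scaling an equation does not change its solutions, so Lemma 5.1 applies. It gives a $\theta$ with
$$F(\theta)+W(\langle\theta,\phi(x)\rangle-h(x))^2\le\lambda S^2 .$$
Therefore $|h(x)-\langle\bar\theta,\phi(x)\rangle|\le\sqrt\lambda S\,(u_t(x)+W^{-1/2})$. Letting $W\to\infty$ bounds the bias by $\sqrt\lambda S\,u_t(x)$.

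**Noise.** We use the self-normalized inequality in Hilbert space [19]. For predictable vectors $v_\tau$, conditionally 1-sub-Gaussian variables $\zeta_\tau$, and $V_t=\lambda I+\sum_{\tau<t}v_\tau\otimes v_\tau$, it states that with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{\tau<t}\zeta_\tau v_\tau\Big\|_{V_t^{-1}}^2\le\log\det(V_t/\lambda)+2\log(1/\delta).$$
Take $v_\tau=\sqrt{w_\tau}\phi_\tau$ and $\zeta_\tau=\sqrt{w_\tau}(\widetilde r_\tau-h(x_\tau))$. On this event, bias and noise together contribute at most $\gamma_tu_t(x)$.

**Corruption.** Since $\Sigma_t\succeq\Sigma_\tau$ and $\gamma_t\ge\gamma_\tau$, corruption contributes at most
$$u_t(x)\sum_{\tau<t}|c_\tau|w_\tau u_\tau(x_\tau)\le\gamma_tu_t(x).$$

**Summation.** Write $u_t=u_t(x_t)$. By optimism, the regret in round $t$ is at most $\min\{1,4\gamma_tu_t\}$. The determinant identity gives
$$\sum_t\min\{1,w_tu_t^2\}\le2\sum_t\log(1+w_tu_t^2)\le2\Gamma .$$
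By Cauchy–Schwarz, rounds with $w_t=1$ contribute at most $4\gamma_T\sqrt{2T\Gamma}$. In the other rounds $\gamma_tu_t=Cw_tu_t^2$, so they contribute at most $2(1+4C)\Gamma$. ∎

## B Auxiliary Lemmas

The first lemma is the standard testing argument of [15].

**Lemma B.1.** *Take $M\le T$ disjoint groups of $K'\ge2$ arms. In each group, independently, one uniformly random arm has mean $\Delta$ and the others have mean zero. Rewards are $\pm1$. Offer each group for one block of $n=\lfloor T/M\rfloor$ rounds, and any group afterwards. If $\Delta\le1/2$ and $\Delta^2\le MK'/(8T)$, every learner has expected regret at least $\Delta T/8$.*

**Proof.** Fix one group and the good arms of the other groups. Let $n_i$ count pulls of its arm $i$ during its block. Write $\mathbb E_i$ for expectation when $i$ is good, and $\mathbb E_0$ for expectation when the whole group has mean zero.

Up to the end of the block, the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ equals $-\frac12\log(1-\Delta^2)\,\mathbb E_0n_i\le\Delta^2\mathbb E_0n_i$. Pinsker's and Jensen's inequalities give
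$$\frac1{K'}\sum_i\mathbb E_in_i\le\frac n{K'}+n\sqrt{\frac{\Delta^2n}{2K'}}\le\frac{3n}4 .$$
Each block therefore costs at least $\Delta n/4$, and $Mn\ge T/2$. ∎

When $K'<K$, we fill the menu with duplicates.

**Lemma B.2.** *The aggregation rule of Section 4.2 satisfies*
$$\mathbb E\max_{\xi\in\Xi}\sum_t\big[(h+2b_t)(x_{\xi_t,t})-(h+2b_t)(x_t)\big]\le15\sqrt{KT(\log|\Xi|+C)} .$$
*The left side is zero if $|\Xi|=1$.*

**Proof.** Assume $|\Xi|\ge2$. We follow [16] and track the corruption. Since $\ell_t\in[0,1]$,
$$\sum_i\pi_t(i)\widehat\ell_t(i)=\ell_t-\eta\widehat\ell_t(i_t),\qquad \sum_i\pi_t(i)\widehat\ell_t(i)^2\le\widehat\ell_t(i_t).$$
The second-order bound for exponential weights with nonnegative losses then gives, for every $\xi$,
$$\sum_t\ell_t\le\sum_t\widehat\ell_t(\xi_t)+\frac{\log|\Xi|}\eta+\frac{3\eta}2\sum_t\widehat\ell_t(i_t).$$
The last sum has expectation at most $KT$.

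Define $\ell'_t$ and $\widehat\ell'_t$ using $\widetilde r_t$ in place of $r_t$. Substituting them in the first two sums costs at most $C/4+C/(4\eta)$. Let $\bar\ell_t(i)=(3-h(x_{i,t})-2b_t(x_{i,t}))/4$. From $y/(1+y)\le\log(1+y)$ we get, whenever $\pi_t(i)>0$,
$$\exp(\eta\widehat\ell'_t(i))\le1+\eta\ell'_t\mathbf 1\{i=i_t\}/\pi_t(i).$$
Hence $\exp\big(\eta\sum_{\tau\le t}(\widehat\ell'_\tau(\xi_\tau)-\bar\ell_\tau(\xi_\tau))\big)$ is a supermartingale for each $\xi$. By Jensen's inequality,
$$\mathbb E\max_\xi\sum_t\big(\widehat\ell'_t(\xi_t)-\bar\ell_t(\xi_t)\big)\le\log|\Xi|/\eta .$$
Also $\mathbb E\ell'_t=\mathbb E\bar\ell_t(i_t)$. Multiplying by four, the quantity in the lemma is at most
$$(8\log|\Xi|+C)/\eta+6\eta KT+C .$$
Substitute $\eta$ and use $C\le T$. ∎

## C Regret Analysis in Finite Dimension (Proof of Theorem 5.4)

### C.1 Lower bounds

**Lemma C.1.** *For $0<y\le1$, there are $N=\lceil4ky^{-s}\rceil$ unit vectors in $\mathbb R^p$, each at distance at least $c_0y$ from the span of any $k-1$ of the others.*

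**Proof.** Put $j=k-1$ and $m=p-j$, so that $s=m/j$. By [20, Lemma 2.2], for $\beta<1$, the squared length of the projection of a uniform unit vector onto a fixed $m$-dimensional subspace is at most $\beta m/p$ with probability at most $(e\beta)^{m/2}$.

So a uniform unit vector lies within $c_0y$ of a fixed $j$-dimensional subspace with probability at most
$$\big(c_0y\sqrt{ep/m}\big)^m=2^{-m}\big(y^s/(20e)\big)^j .$$

Draw $2N$ independent uniform unit vectors. Since $N\le5ky^{-s}$ and $j\ge k/2$,
$$\binom{2N}j\le(2eN/j)^j\le(20ey^{-s})^j .$$
By a union bound, each vector violates the distance requirement with probability at most $2^{-m}\le1/2$. Some outcome therefore has at least $N$ vectors that satisfy it. ∎

On this pool, the indicator of a single arm has $k$-wise norm at most $1/(c_0y)$. To interpolate it on a set containing that arm, take the component of the arm orthogonal to the others and divide by its squared length. On other sets, use $\theta=0$.

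**Part (a).** Take $y=\Phi_s/T$ and $\Delta=c_0y\le y/2$. Since $y\ge(k/T)^{1/(s+2)}$ and $k\le T$, we have $N\le5T$. Offer all $N$ arms in every round. Give one arm mean $\Delta$ and the rest mean zero, so that $S_k\le1$.

If $y=(k/T)^{1/(s+2)}$, then $N\ge4Ty^2$. Lemma B.1 with $M=1$ gives regret at least $\Delta T/8$.

Otherwise $y\le(kC/T)^{1/(s+1)}$, which implies $CN\ge4Ty$. Run the learner on all-zero feedback. Some arm $i$ is pulled at most $T/N$ times in expectation, and hence at most $2T/N$ times with probability at least $1/2$.

Make $i$ the good arm and use noiseless rewards. Let the adversary report zero for as long as its budget allows. On the event just described, it spends at most $2T\Delta/N\le C$, so the learner sees only zeros. It then misses arm $i$ in at least $T/2$ rounds. The expected regret is at least $\Delta T/4$.

**Lower bound in (c).** Take $y=(k/T)^{1/(s+2)}$ and $\Delta=c_0y/k$. From Lemma C.1, form $M=\lceil ky^{-s}\rceil=\lceil Ty^2\rceil\le T$ disjoint pairs. Any $k$ arms include at most $k$ good arms, so the triangle inequality gives $S_k\le1$. Apply Lemma B.1 with $K'=2$.

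### C.2 Upper bounds

Fix $\epsilon\le1$ and process arms one at a time. Make an arm an anchor unless it lies within $\epsilon$ of a signed sum $\sum\pm z$ of at most $k-1$ distinct existing anchors. Anchors represent themselves. Since $S_k\le1$, every arm and its representation satisfy
$$\Big|h(x)-\sum\pm h(z)\Big|\le\epsilon .\tag{1}$$

**Lemma C.2.** *There are at most $k(3k/\epsilon)^{\bar s}$ anchors.*

**Proof.** This is the sphere-packing argument from coding theory. Let $j=\lfloor k/2\rfloor$, and suppose there are $N\ge j$ anchors. The sums of any two distinct $j$-subsets are more than $\epsilon$ apart. Otherwise the latest element of their symmetric difference would not have become an anchor.

These sums lie in the ball of radius $j$. Comparing volumes gives
$$(N/j)^j\le\binom Nj\le(1+2j/\epsilon)^p\le(3k/\epsilon)^p .\qquad∎$$

**Part (b).** Use phased elimination with $\epsilon=1,\frac12,\frac14,\dots$. In each phase, select anchors among the surviving arms and pull each anchor
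$$n=\big\lceil2(k/\epsilon)^2\log(2T^2)+kC/\epsilon\big\rceil$$
times. Estimate each arm by the signed sum of the empirical anchor means. Discard arms whose estimate is more than $6\epsilon$ below the best.

There are at most $T$ blocks of pulls. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ every completed block has error at most $2\epsilon/k$, including corruption. By (1), every estimate then has error at most $3\epsilon$. The optimal arm survives, and arms played in phase $\epsilon$ have gap at most $24\epsilon$.

Put $y=\Phi_{\bar s}/T$. The claim is trivial if $y=1$. Otherwise $ky^{-\bar s-2}\le T$ and $kCy^{-\bar s-1}\le T$. By Lemma C.2, a phase with $v=\epsilon/(3k)\ge y$ costs
$$O\big(k^2(v^{-\bar s-1}\log T+Cv^{-\bar s})\big)=O(kTy\log T).$$
There are $O(\log T)$ such phases. All remaining rounds together cost at most $72kyT$.

**Upper bound in (c).** Put $y=(k/T)^{1/(\bar s+2)}$ and $\epsilon=3ky$. The claim is trivial if $\epsilon>1$. Otherwise select anchors online among all offered arms. There are at most $Ty^2$ of them.

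An expert assigns to each anchor index a value in $y\mathbb Z\cap[0,1]$, and acts greedily on the resulting signed sums. Thus $\log|\Xi|\le Ty^2\log(1+1/y)$. By (1), on every trajectory some expert predicts all offered arms within $4ky$, and so loses at most $8ky$ per round. Apply Lemma B.2 with $b_t=0$. ∎

## D Regret Analysis for the ReLU NTK

### D.1 Geometry of the kernel

**Lemma D.1.** *We have $\kappa(u)=\sum_{l\ge0}\alpha_lu^l$ with all $\alpha_l\ge0$. With $a=1/5$ and $B=2L^2$,*
$$a\sqrt{1-u}\le\kappa(1)-\kappa(u)\le B\sqrt{1-u}\qquad(0\le u\le1).$$

**Proof.** The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients summing to one. Nonnegativity is preserved by the recursion.

Since $\kappa_1(1)=1$ and $0\le\kappa_1'\le1$, we have $u\le\Psi_l(u)\le1$. Also $0\le\Theta_l(u)\le\Theta_l(1)=l+1$, and
$$\frac{\sqrt{2(1-u)}}\pi\le1-\kappa_0(u)=\frac{\arccos u}\pi\le\frac{\sqrt{1-u}}2 .$$
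The difference $G_l=\Theta_l(1)-\Theta_l(u)$ satisfies $G_0=1-u$ and
$$G_l=G_{l-1}+\Theta_{l-1}\big(1-\kappa_0(\Psi_{l-1})\big)+(1-\Psi_l).$$
Thus $G_L\ge G_1\ge1-\kappa_0(u)$, and $G_l-G_{l-1}\le(l/2+1)\sqrt{1-u}$. Both bounds follow from $\kappa(1)-\kappa(u)=(G_L+1-\Psi_L)/2$. ∎

**Lemma D.2.** *If $2\le N\le T$ arms have pairwise feature distances greater than $\epsilon$, their NTK matrix is at least $(\epsilon^2/\Lambda)\mathbf I$.*

**Proof.** We use Hadamard powers, as in [21]. First we bound the tail of the Taylor series. For an integer $m\ge1$ and $l<m$, we have $1-(1-1/m)^l\ge l/(2m)$. Lemma D.1 at $u=1-1/m$ therefore gives $\sum_{l<m}l\alpha_l\le2B\sqrt m$. For $v\in[0,1]$, it follows that
$$a\sqrt v\le\kappa(1)-\kappa(1-v)\le2Bv\sqrt m+\sum_{l\ge m}\alpha_l .$$
Choosing $\sqrt v=a/(4B\sqrt m)$ yields $\sum_{l\ge m}\alpha_l\ge a^2/(8B\sqrt m)$.

Let $\mathbf U$ be the Euclidean Gram matrix of the arms. Each off-diagonal entry $u\ge0$ satisfies
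$$\epsilon^2<2(\kappa(1)-\kappa(u))\le2B\sqrt{1-u}.$$
Take $m=\lceil4B^2\epsilon^{-4}\log(2T)\rceil$. Since $\epsilon^2<2B$, we have $m\le8B^2\epsilon^{-4}\log(2T)$.

For $l\ge m$, the off-diagonal entries of the Hadamard power $\mathbf U^{\circ l}$ are at most $1/(2T)$. Gershgorin's theorem gives $\mathbf U^{\circ l}\succeq\mathbf I/2$. The lower powers are positive semidefinite by the Schur product theorem. Hence
$$\lambda_{\min}\Big(\sum_l\alpha_l\mathbf U^{\circ l}\Big)\ge\frac{a^2}{16B\sqrt m}\ge\frac{\epsilon^2}\Lambda .\qquad∎$$

Let $P(\epsilon)$ be the largest number of arms in $\mathcal X$ with pairwise feature distances greater than $\epsilon$.

**Lemma D.3.** *Put $\lambda=q/S^2$ and $N_0=\lfloor2D_q\rfloor+2$.*

*(i) For every $\epsilon>0$, $D_q\le P(\epsilon)+T\epsilon^2/\lambda$.*

*(ii) If $N_0\le T$ and $\epsilon^2=2N_0\lambda\Lambda/T$, then $P(\epsilon)<N_0$.*

**Proof.** (i) A maximum packing is an $\epsilon$-net. Projecting onto the span of its features splits any Gram matrix of $T$ arms into two positive semidefinite parts. One has rank at most $P(\epsilon)$, and the other has trace at most $T\epsilon^2$. By Weyl's inequality, the eigenvalues after the first $P(\epsilon)$ sum to at most $T\epsilon^2$.

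(ii) Otherwise, take $N_0$ separated arms and repeat each at least $\lfloor T/N_0\rfloor\ge T/(2N_0)$ times. By Lemma D.2, the resulting Gram matrix has $N_0$ eigenvalues of at least $\lambda$. Then $D_q\ge N_0/2>D_q$, a contradiction. ∎

### D.2 Lower bound (Proof of Theorem 5.7(a))

Let $q\le k$ be the largest positive integer with $K(q-1)\le D_q$, and put $D=D_q$. Then $D\ge\mathcal E_k/2\ge4$.

Take $\epsilon^2=qD/(2TS^2)$. Lemma D.3(i) supplies $N=\lceil D/2\rceil$ arms with pairwise feature distances greater than $\epsilon$, and $2\le N\le T$. Form $M=\lfloor N/K'\rfloor$ groups of $K'=\min\{K,N\}$ arms. Then $MK'\ge N/2\ge D/4$.

We claim that $\min\{k,M\}\le q$. This is clear if $q=k$ or $M=1$. Otherwise $K'=K$, and maximality of $q$ gives $Kq>D_{q+1}\ge D/2$. The last inequality holds because doubling $\lambda$ at most halves $d_\lambda$. Hence $Kq\ge N$ and $M\le q$.

Give one arm per group the mean $\Delta=\sqrt{D/(2T\Lambda)}$, and give the others mean zero. By the claim, a set $A$ of at most $k$ arms contains at most $q$ good arms. Lemma D.2 gives
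$$\|h\|_A^2\le q\Delta^2\Lambda/\epsilon^2=S^2 .$$
Since $\Lambda\ge16$ and $D\le T$, Lemma B.1 applies. The regret is at least
$$\frac{\Delta T}8\ge\frac1{16}\sqrt{T\mathcal E_k/\Lambda}.\qquad∎$$

### D.3 Upper bound (Proof of Theorem 5.7(b))

Let $N_0$ be as in Lemma D.3. If $N_0>T$, the trivial bound $R(T)\le T$ suffices. Otherwise run Algorithm 2 with $\epsilon$ from Lemma D.3(ii) and $j=\max\{1,\lfloor q/2\rfloor\}$. There are fewer than $N_0$ anchors, and
$$2j\le k,\qquad \Delta^2\le6N_0\Lambda/T,\qquad \log|\Xi|\le(q-1)\log(2TK+1).$$

**An accurate expert exists.** Fix a trajectory and put $g(x)=h(x)-h(z(x))$. Start from $v=0$ and go through the rounds in order. While the current menu contains an arm with $|g(x)-\langle v,\psi(x)\rangle|>\Delta$, add $\sigma(\Delta/\epsilon^2)\psi(x)$ to $v$, where $\sigma$ is the sign of $g(x)-\langle v,\psi(x)\rangle$.

Suppose $j$ updates occur. These $j$ arms and their anchors number at most $k$, so one $\theta$ with $\|\theta\|\le S$ interpolates them all. In particular, $g(x)=\langle\theta,\psi(x)\rangle$ at each of these updates. Since $\|\psi(x)\|\le\epsilon$, each update lowers $\|v-\theta\|^2$ by more than
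$$2\Delta^2/\epsilon^2-\Delta^2/\epsilon^2=S^2/j .$$
The initial value is at most $S^2$, a contradiction.

So there are at most $j-1$ updates, and their list is an expert. It satisfies $|g(x)-\langle v_t,\psi(x)\rangle|\le\Delta$ for all $t$ and all $x\in\mathcal X_t$.

**This expert is optimistic.** Apply the Azuma–Hoeffding inequality to the first $n$ pulls assigned to each anchor. Take a union bound over the at most $T^2$ pairs of an anchor index and a value of $n$. With probability at least $1-1/T$, all these noise averages are at most $\sqrt{2\log(2T^3)/n}$ in absolute value.

On this event, the accurate expert has $|\widehat h_t-h|\le b_t$ on every menu. Its recommended arm $x$ therefore satisfies
$$h(x_t^*)\le\widehat h_t(x)+b_t(x)\le h(x)+2b_t(x).$$

**Summation.** The accurate expert depends on the trajectory. Lemma B.2 permits this, because the maximum is inside the expectation. It gives
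$$\mathbb ER(T)\le1+2\,\mathbb E\sum_tb_t(x_t)+15\cdot\mathbf 1\{q>1\}\sqrt{KT(\log|\Xi|+C)} .$$
Summing the bonuses anchor by anchor and using Cauchy–Schwarz,
$$\sum_tb_t(x_t)\le N_0+2\Delta T+2\sqrt{2N_0T\log(2T^3)}+CN_0(1+\log T).$$
Substitute the bounds on $\Delta$ and $|\Xi|$, and use $N_0\le\min\{T,2D_q+2\}$. ∎

### D.4 Proof of Corollary 5.8

Contexts built from $u,u'\in\mathbb S^n$ satisfy $1-\langle x,x'\rangle=\|u-u'\|^2/4$. By Lemma D.1, their squared feature distance is $\Theta(\|u-u'\|)$. Hence $P(\epsilon)=\Theta(1+\epsilon^{-2n})$.

The two parts of Lemma D.3 now give $D_q+1=\widetilde\Theta((T/q)^{n/(n+1)})$ for $1\le q\le T$. Larger $q$ cannot improve the minimum defining $\mathcal E_k$, since $D_1\le T$. The terms $(T/q)^{n/(n+1)}$ and $q$ balance at $q=T^{n/(2n+1)}$, so
$$\mathcal E_k=\widetilde\Theta\big((T/k)^{n/(n+1)}+T^{n/(2n+1)}\big).$$
This exceeds $8$ for large $T$, and Theorem 5.7 applies. ∎
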